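# When Is Going Home Free? Gradient Noise and the Arithmetic of β₂ Decide How HomeAdam Generalizes

Claude

*Autonomous unpublished manuscript*

## Abstract

HomeAdam(W) takes a momentum-SGD step ("goes home") when an entry of its second-order momentum is below a threshold, and an adaptive step otherwise. It was proposed with a generalization bound $O(1/N)$, where $N$ is the sample size. The proof omits the case where runs on neighboring datasets fall on opposite sides of the threshold. We ask whether the noise already present in the gradients makes this case harmless.

For continuous noise it does. For general noise we locate a phase transition. Let $q$ be the probability that two samples give separated squared gradients. If $q>\log\frac1{2\beta_2-1}$, the rate $O(1/N)$ holds for every rational $\beta_2$, and for all $\beta_2$ outside a set of Hausdorff dimension zero. If $q<1-\beta_2^2$, the error can be $\Omega(1/\sqrt N)$. At $\beta_2=0.999$, the critical $q$ therefore lies between $0.001999$ and $0.002003$.

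Exceptional values of $\beta_2$ exist: one fixed problem has error $\Omega(1/\sqrt N)$ at $\beta_2=0.75487\ldots$ and $O(1/N)$ at every rational $\beta_2>0.74$. For two-valued noise, we prove that HomeAdam is $O(1/N)$-stable if and only if the Bernoulli convolution with parameter $\beta_2$ has a bounded density.

## 1 Introduction

Most deep networks are trained by SGD or by adaptive methods such as Adam (Kingma & Ba, 2015) and AdamW (Loshchilov & Hutter, 2019). Generalization is better understood for the first family. For example, Hardt et al. (2016) used algorithmic stability to prove $O(1/N)$ bounds for SGD on smooth losses. Ramezani-Kebrya et al. (2024) and Lei et al. (2026) carried the stability approach over to SGD with momentum (SGDM). For Adam and AdamW, Zhou et al. (2024) obtained $O(1/\sqrt N)$.

Several methods try to combine the two families. Keskar & Socher (2017) switch once from Adam to SGD. More recently, Huang, Zhang & Chen (2026) introduced HomeAdam(W), which chooses at every step between SGDM and a square-root-free Adam update. Their Theorem 4.7 states a generalization error $O(1/N)$.

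Their proof compares two runs on datasets that differ in one sample. It treats the steps where both runs are adaptive and the steps where both are at home. However, the update jumps at the threshold, so two arbitrarily close runs can move at very different speeds. One might hope that this rarely matters, because the quantity being thresholded is noisy. This raises our question:

> *How much gradient noise does HomeAdam need before its switch costs nothing in the generalization rate?*

**Table 1.** Generalization error of HomeAdam on smooth nonconvex losses, with step size $\eta\asymp1/T$ and $T\ge N\log N$ iterations. "Good" is defined in Section 3.

| Gradient noise | $\beta_2$ | Reference | Worst-case error |
|---|---|---|---|
| no condition | any | Huang et al. (2026) | $O(1/N)$ claimed |
| bounded density | any | Theorem 4.8 | $O(1/N)$ |
| $q>\log\frac1{2\beta_2-1}$ | good, e.g. rational | Theorem 4.8 | $O(1/N)$ |
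| $q<1-\beta_2^2$ | any | Theorem 5.1 | $\Omega(1/\sqrt N)$ |
| any $q<1$ | reciprocal of a Pisot number in $(1,2)$ | Theorem 5.1 | $\Omega(1/\sqrt N)$ |

Two classical ideas are relevant. Noise can smooth a discontinuous feedback, which control theorists call dithering (Zames & Shneydor, 1976). Conversely, a non-Lipschitz vector field can turn a tiny perturbation into a macroscopic one (Bafico & Baldi, 1982). In HomeAdam the dither is an exponential moving average of the data. Its law can be a fractal measure, and we must decide which effect wins.

Fractal measures also appear in Camuto et al. (2021), where low dimension of the law of the *iterates* improves generalization bounds. Here the fractal describes the optimizer's *memory*, and its concentration is harmful.

Our contributions are the following.

1. We prove the rate $O(1/N)$ for unmodified HomeAdam(W), and for its element-wise variant, under explicit noise conditions that allow discrete data.
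2. We show that the unconditional $O(1/N)$ claim is false. For good $\beta_2$, we determine the necessary amount of noise up to a factor $1+O(1-\beta_2)$.
3. We show that the rate on a fixed problem can depend on the arithmetic of $\beta_2$.
4. For two-valued noise, we give a necessary and sufficient condition for $O(1/N)$ stability at every $\beta_2$.

To our knowledge, no earlier generalization rate for an optimizer has been shown to depend on number-theoretic properties of a hyperparameter.

### Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $|I|$ for the length of an interval, and $\xi_+=\max(\xi,0)$. Squares and quotients of vectors are taken entrywise. Logarithms are natural, $N\ge2$, and $\beta$ always means $\beta_2$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Problem Setup

A problem consists of a loss $f(\theta;z)\ge0$ on $\mathbb R^d$, a data distribution $\mathcal D$ and an initial point $\theta_0$. For an i.i.d. sample $S=(z_1,\dots,z_N)$, put
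$$F(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta;z),\qquad F_S(\theta)=\frac1N\sum_{i=1}^Nf(\theta;z_i).$$

### 2.2 Generalization Gap

For an algorithm with output $\theta_T$, the generalization error is
$$\mathrm{Gen}=\mathbb E\,[F(\theta_T)-F_S(\theta_T)].$$

### 2.3 Algorithmic Stability

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Let $\theta_T^{(i)}$ be the output on $S^{(i)}$ with the same internal randomness. The on-average model stability (Lei & Ying, 2020) is
$$\mathrm{Stab}=\mathbb E\|\theta_T-\theta_T^{(i)}\|.$$
Our algorithms treat the samples symmetrically, so it does not depend on $i$.

**Lemma 2.1.** *If each $f(\cdot;z)$ is $G$-Lipschitz, then $|\mathrm{Gen}|\le G\cdot\mathrm{Stab}$.*

This follows from the standard identity $\mathrm{Gen}=\mathbb E[f(\theta_T^{(i)};z_i)-f(\theta_T;z_i)]$.

## 3 The HomeAdam(W) Algorithms

The hyperparameters are $\beta_1,\beta_2\in(0,1)$, $\tau>0$ and $\varepsilon,\lambda\ge0$. The step size is $\eta=B/T$ for a fixed $B>0$, with $\eta\lambda\le1$. For large $T$, Huang et al. take $B=1/\sqrt d$. The bias-corrected momentum weights are
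$$\omega^{(l)}_{t,k}=\frac{(1-\beta_l)\beta_l^k}{1-\beta_l^t}\le\beta_l^k,\qquad 0\le k<t,$$
and they sum to one over $k$.

**Algorithm 1** (HomeAdam(W); Huang et al., 2026). For $t=1,\dots,T$:

1. Draw $i_t$ uniformly from $[N]$, independently of the past, and set $g_t=\nabla f(\theta_{t-1};z_{i_t})$.
2. Set $\hat m_t=\sum_{k<t}\omega^{(1)}_{t,k}g_{t-k}$ and $\hat v_t=\sum_{k<t}\omega^{(2)}_{t,k}g_{t-k}^2$.
3. Set $h_t=\mathbf 1\{\min_j\hat v_{t,j}<\tau\}$.
4. Set $\theta_t=(1-\eta\lambda)\theta_{t-1}-\eta\big(h_t\hat m_t+(1-h_t)\frac{\hat m_t}{\hat v_t+\varepsilon}\big)$.

HomeAdam is the case $\lambda=0$. The element-wise variant applies the threshold test to each coordinate separately.

If $\theta$ is held fixed, each entry of $\hat v_t$ converges in law to
$$V=(1-\beta)\sum_{k\ge0}\beta^kX_k,\tag{1}$$
where the $X_k$ are i.i.d. squared partial derivatives. When the $X_k$ are Bernoulli$(p)$, the law of $\sum_k\beta^kX_k$ is the *Bernoulli convolution* $\nu_{\beta,p}$.

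These measures have a long history. Erdős (1939) proved that $\nu_{\beta,1/2}$ is singular when $1/\beta\in(1,2)$ is a Pisot number, meaning an algebraic integer whose other conjugates have modulus below one. Solomyak (1995) proved that it has an $L^2$ density for almost every $\beta\in(1/2,1)$. We need two later results.

**Definition 3.1.** A number $\beta\in(1/2,1)$ is *good* if $\nu_{\beta,p}$ has a density in $L^2(\mathbb R)$ for every $p\in(0,1)$ with $p^2+(1-p)^2<\beta$.

**Fact 3.2.**

- (a) All $\beta\in(1/2,1)$ outside a set of Hausdorff dimension zero are good (Shmerkin, 2019, Theorem 9.2).
- (b) Every rational $\beta\in(1/2,1)$ is good. More generally, for such $\beta$ and $1<r<\infty$, the measure $\nu_{\beta,p}$ has an $L^r$ density exactly when $p^r+(1-p)^r<\beta^{r-1}$ (Cheng et al., 2026).

Part (b) is from a recent preprint. Only our upper bounds for rational $\beta_2$ depend on it.

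## 4 Generalization Analysis

This section gives upper bounds for both Algorithm 1 and its element-wise variant. The proofs are in Appendix A.

**Assumption 4.1.** Each $f(\cdot;z)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.

Fix a set $\Theta\subset\{\|\theta\|\le R\}$ containing all iterates, for all samples and all $T$. The ball of radius $\|\theta_0\|+BG\max(1,1/\tau)$ always works. Write
$$X_j(\theta;z)=(\partial_jf(\theta;z))^2 .$$
Call coordinate $j$ *critical* if, as $\theta\in\Theta$ and $z$ vary, $X_j$ takes both a value below $\tau$ and a value at least $\tau$. Only critical coordinates can cross the threshold.

The next three assumptions are alternatives. Each is imposed for all $\theta\in\Theta$ and all critical $j$, with fixed constants $\kappa,a>0$.

**Assumption 4.2** (continuous noise). For $z\sim\mathcal D$, the variable $\partial_jf(\theta;z)$ has a density bounded by $\kappa$.

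**Assumption 4.3** ($q$-diverse noise). For independent $z,z'\sim\mathcal D$,
$$\mathbb P\big(|X_j(\theta;z)-X_j(\theta;z')|\ge a\big)\ge q .$$

**Assumption 4.4** ($p$-binary noise). There is a set of samples of probability $p\in(0,1)$, depending only on $j$, such that $X_j(\theta;\cdot)$ is constant on this set and on its complement. The two values differ by at least $a$.

### 4.1 Stability from Anti-Concentration

**Definition 4.5.** A sample $S$ is *$\Lambda$-spread* if, for all $\theta\in\Theta$, all critical $j$ and all intervals $I$ with $|I|\ge1/N$,
$$\mathbb P\Big((1-\beta)\sum_{k\ge0}\beta^kX_j(\theta;z_{i_k})\in I\Big)\le\Lambda|I|,$$
where the $i_k$ are independent and uniform on $[N]$.

**Lemma 4.6.** *Under Assumption 4.1, let $S$ be $\Lambda$-spread and let $S'$ differ from $S$ in one sample. Their outputs satisfy, in expectation over the shared indices,*
$$\mathbb E\|\theta_T-\theta_T'\|\le C\Big(\frac1N+\frac{\log(2\min\{N,T\})}{\max\{N,T\}}\Big).\tag{2}$$
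*The constant depends only on $\Lambda,d,G,L,R,B$ and the hyperparameters.*

### 4.2 Generalization Errors of HomeAdam(W)

The law of $X_j$ changes with $\theta$ and with $S$, so we need one density bound for all these laws. The next lemma compares them with a single Bernoulli convolution.

**Lemma 4.7.** *Let $\beta$ be good and $q>\log\frac1{2\beta-1}$. Let $X_0,X_1,\dots$ be bounded and i.i.d., with $\mathbb P(|X_0-X_1|\ge a)\ge q$. Then the variable (1) has a density bounded by $C(\beta,q)/a$.*

**Theorem 4.8.** *Suppose that Assumption 4.1 holds together with one of the following:*

- *(a) Assumption 4.2, with any $\beta_2\in(0,1)$;*
- *(b) Assumption 4.3, with $\beta_2$ good and $q>\log\frac1{2\beta_2-1}$;*
- *(c) Assumption 4.4, where $\nu_{\beta_2,p}$ has a bounded density.*

*Then $\mathrm{Stab}$ and $|\mathrm{Gen}|$ are bounded by the right side of (2). In particular, both are $O(1/N)$ when $T\ge N\log N$. The constant depends only on $d,G,L,R,B$, the hyperparameters and the constants of the noise assumption.*

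**Remark 4.9.** For smaller $T$, the bound loses at most a factor $\log N$. We have not optimized the constant, which is exponential in $\Lambda$. Its dependence on $d$ is limited for Algorithm 1: since $\sum_j\hat v_{t,j}\le G^2$, that algorithm never leaves home when $d>G^2/\tau$.

## 5 Lower-Bound Analysis

This section concerns Algorithm 1 with $\lambda=0$. The values $\beta_1\in(0,1)$, $\tau>0$ and $\varepsilon\ge0$ are arbitrary. The proofs are in Appendix B.

### 5.1 Generalization Errors of Order $1/\sqrt N$

**Theorem 5.1.** *Let $\mu$ be a law on a finite subset of $[0,\infty)$ with at least two atoms. Suppose that either*

- *(a) $\mu(\{0\})>\beta_2$, or*
- *(b) $1/\beta_2\in(1,2)$ is a Pisot number and $\mu$ is uniform on $[m]$ for some $m\ge2$.*

*Then there is a dimension $d$ such that, for every $B>0$, some problem satisfying Assumption 4.1 has*
$$\mathrm{Gen}\ge c/\sqrt N\qquad\text{for all large }N\text{ and all }T\ge N\log N .$$
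*The problem does not depend on $N$ or $T$. At most one coordinate is critical. On $\Theta$, its squared partial derivative is $\tau X/b(\theta)$, where $X\sim\mu$ and $b$ is bounded between two positive constants.*

**Remark 5.2.** We may take $\tau\ge1$ and $B=1/\sqrt d$, so Theorem 4.7 of Huang et al. (2026) is false as stated. The order $1/\sqrt N$ is the largest possible for a fixed problem, by uniform convergence of Lipschitz losses on bounded subsets of $\mathbb R^d$.

### 5.2 The Critical Amount of Noise

Let $q_*(\beta_2)$ be the infimum of those $q\le1$ for which every $q$-diverse problem satisfying Assumption 4.1 has $|\mathrm{Gen}|=O(1/N)$ when $T\ge N\log N$.

**Corollary 5.3.** *For every good $\beta_2>(1+e^{-1})/2$,*
$$1-\beta_2^2\ \le\ q_*(\beta_2)\ \le\ \log\frac1{2\beta_2-1}.$$

Both bounds equal $2(1-\beta_2)+O((1-\beta_2)^2)$.

**Remark 5.4.** Consider a rare feature, whose partial derivative is bounded away from zero with probability $p$ and vanishes otherwise. Then $q\ge2p(1-p)$. At $\beta_2=0.999$, the rate $O(1/N)$ is guaranteed for $0.001003\le p\le1/2$, and it can fail for every $p<0.001$. So the feature must appear about once per memory window $1/(1-\beta_2)$.

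### 5.3 Dependence on the Arithmetic of $\beta_2$

**Corollary 5.5.** *Let $\vartheta$ be the real root of $\vartheta^3=\vartheta+1$. There is a single problem on which, for $T\ge N\log N$, HomeAdam has*

- *$\mathrm{Gen}=\Omega(1/\sqrt N)$ at $\beta_2=1/\vartheta=0.75487\ldots$, and*
- *$|\mathrm{Gen}|=O(1/N)$ at every good $\beta_2>0.74$.*

For two-valued noise, the condition in Theorem 4.8(c) is also necessary for stability.

**Theorem 5.6.** *For all $\beta_2,p\in(0,1)$ and $B>0$, the following are equivalent.*

1. *The measure $\nu_{\beta_2,p}$ has a bounded density.*
2. *For all $d,G,L,R,a$ there is a $C$ such that every problem satisfying Assumptions 4.1 and 4.4 with these constants has $\mathrm{Stab}\le C/N$ whenever $T\ge N\log N$.*

**Remark 5.7.** Classifying the values of $\beta_2$ at which HomeAdam is $O(1/N)$-stable under fair-coin noise is therefore the same problem as classifying Bernoulli convolutions with bounded density. Every singular example gives a failure of stability. This includes the non-Pisot examples announced by OpenAI (2026).

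## 6 Conclusion

We determined when sampling noise makes the switch in HomeAdam harmless. Continuous noise with bounded density always suffices. For good $\beta_2$ near one, the critical diversity is $2(1-\beta_2)$ to first order. At reciprocal Pisot parameters, no diversity below one suffices. The exact value of $q_*$ inside the interval of Corollary 5.3 remains open.

## Appendix A. Generalization Analysis of HomeAdam(W)

### A.1 Proof of Lemma 4.6

Let $i$ be the index at which the samples differ, and use primes for the run on $S'$. Put
$$\bar N=\min\{N,T\},\qquad n=\Big\lceil\frac{\log(2\bar N)}{\log(1/\beta)}\Big\rceil,$$
$$D_t=\max_{s\le t}\|\theta_s-\theta'_s\|,\qquad J_t=\sum_{k<t}\max(\beta_1,\beta_2)^k\,\mathbf 1\{i_{t-k}=i\}.$$
Then $\beta^n\le1/(2\bar N)$ and $n\le CN$. Every step of either run has length at most $C\eta$.

**The recursion.** Assumption 4.1 gives
$$\|\hat m_t-\hat m'_t\|+\|\hat v_t-\hat v'_t\|\le C(D_{t-1}+J_t).$$
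Within a branch, the update direction is Lipschitz in $(\hat m_t,\hat v_t)$, because $\|\hat m_t\|\le G$ and adaptive denominators are at least $\tau$. Let $\mathcal M_t$ be the event that the two runs use different branches in some coordinate. Then
$$D_t\le(1+C\eta)D_{t-1}+C\eta\,(J_t+\mathbf 1_{\mathcal M_t}).\tag{3}$$

As in Hardt et al. (2016), we use the first time $t_0$ at which $i$ is drawn. The runs coincide before $t_0$, and $\mathbb P(t_0\le T)\le\bar N/N$. Condition on a value $t_0\le T$. The later indices remain i.i.d. uniform, so
$$\eta\sum_t\mathbb EJ_t\le C\eta(1+T/N)\le C/\bar N .$$

**The probability of disagreement.** Let $t\ge t_0+n$, and condition also on the indices up to time $t-n$. Put $r=D_{t-n}+n\eta+1/\bar N$. For $0\le k\le n$, define
$$V_{j,k}=(1-\beta)\sum_{l<k}\beta^lX_j(\theta_{t-n};z_{i_{t-l}}).$$
Let $k_*$ be the least $k<n$ with $i_{t-k}=i$, and let $k_*=n$ if there is none. The function $X_j$ is bounded by $G^2$ and is $2GL$-Lipschitz in $\theta$. Since $D_{t-1}\le D_{t-n}+Cn\eta$, we get
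$$|\hat v_{t,j}-V_{j,k}|\le C(n\eta+\beta^k),\qquad|\hat v_{t,j}-\hat v'_{t,j}|\le C(r+\beta^{k_*}).$$

On $\mathcal M_t$ there is a $j$ for which exactly one of $\hat v_{t,j},\hat v'_{t,j}$ is below $\tau$. This $j$ is critical, since both numbers are convex combinations of values of $X_j$. Hence the event
$$\mathcal Q_{j,k}=\{|V_{j,k}-\tau|\le C(r+\beta^k)\}$$
occurs for this $j$ and $k=k_*$.

Completing $V_{j,k}$ to an infinite series with independent indices changes it by at most $G^2\beta^k$. Since $S$ is spread and $r\ge1/N$, we obtain $\mathbb P(\mathcal Q_{j,k})\le C(r+\beta^k)$. For $k<n$, the event $\mathcal Q_{j,k}$ is independent of $i_{t-k}$. Therefore
$$\mathbb P(\mathcal M_t\mid i_1,\dots,i_{t-n})\le C(r+\beta^n)+\frac CN\sum_{k<n}(r+\beta^k)\le Cr .$$

**Summation.** For $t_0\le t<t_0+n$ we use $\mathbb P(\mathcal M_t)\le1$. Insert both estimates into (3), and use $D_{t-n}\le D_{t-1}$ and $(1+C\eta)^T\le e^{CB}$. This gives
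$$\mathbb E[D_T\mid t_0]\le C(1/\bar N+n/T).$$
Multiplying by $\bar N/N$ proves (2). ∎

### A.2 Proof of Lemma 4.7

The symmetrization and Jensen steps follow Esseen (1966). Let $\chi$ be the characteristic function of $X_0$. Let $U$ have the law of $X_0-X_1$ conditioned on $|X_0-X_1|\ge a$. From $x\le e^{x-1}$,
$$|\chi(s)|\le\exp\Big(-\tfrac12\big(1-|\chi(s)|^2\big)\Big)\le\exp\Big(-\tfrac q2\,\mathbb E(1-\cos sU)\Big).$$

Set $w=(1-e^{-q})/2$, and choose $p$ with $2p(1-p)=w$. The hypothesis on $q$ says exactly that $p^2+(1-p)^2=1-w<\beta$. So $\nu_{\beta,p}$ has an $L^2$ density.

Convexity gives $e^{-qy/2}\le1-wy$ for $y\in[0,2]$. Also, $1-w(1-\cos s)=|1-p+pe^{\mathrm is}|^2$. By Jensen's inequality,
$$\prod_{k\ge0}|\chi(\beta^ks)|\le\mathbb E\prod_{k\ge0}e^{-\frac q2(1-\cos(\beta^ksU))}\le\mathbb E\,|\widehat{\nu_{\beta,p}}(sU)|^2 .$$
By Plancherel's theorem and $|U|\ge a$, the right side has integral at most $2\pi\|\nu_{\beta,p}\|_2^2/a$ over $s\in\mathbb R$. Fourier inversion bounds the density of (1) by $\|\nu_{\beta,p}\|_2^2/((1-\beta)a)$. ∎

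### A.3 Proof of Theorem 4.8

The two outputs are always within distance $2R$. By Lemmas 2.1 and 4.6, it suffices to find a constant $\Lambda$ such that $S$ is $\Lambda$-spread with probability at least $1-C/N$. We may assume that $N$ is large. Let $\mathcal D_S$ be the empirical distribution.

**Case (a).** Fix $\theta$, a critical $j$ and an interval $I$ of length $1/N$. Consider the kernel
$$\Psi(\zeta_0,\dots,\zeta_3)=\mathbf 1\Big\{(1-\beta)\sum_{k<4}\beta^kX_j(\theta;\zeta_k)\in I\Big\}.$$
Integrating any two arguments against $\mathcal D$ gives at most $C/N$. Indeed, the two partial derivatives have joint density at most $\kappa^2$, and they must lie in an elliptic annulus of area at most $C|I|$.

Integrate $\Psi$ against $\mathcal D_S^{\otimes4}$ and expand $\mathcal D_S=\mathcal D+(\mathcal D_S-\mathcal D)$. Terms with at most two factors $\mathcal D_S-\mathcal D$ are at most $C/N$ in absolute value.

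A term with $k\in\{3,4\}$ such factors has the form $N^{-k}\sum\Psi_0(z_{i_1},\dots,z_{i_k})$. Here $|\Psi_0|\le16$, and $\Psi_0$ has mean zero in each argument. In the $2s$-th moment of this sum, a product has expectation zero if some index occurs exactly once. At most $C_sN^{sk}$ products remain, so the moment is at most $C_sN^{-3s}$. The term thus exceeds $1/N$ in absolute value with probability at most $C_sN^{-s}$.

Take $s=d+2$. Apply a union bound over $j$, over a $1/N$-net of $\Theta$ with $O(N^d)$ points, and over $O(N)$ grid intervals covering $[0,G^2]$. With probability $1-C/N$, all the corresponding empirical probabilities are at most $C/N$.

Moving $\theta$ to the net changes the four-term sum by at most $2GL/N$. Covering by grid intervals then gives the bound $C|I|$ for every $\theta\in\Theta$ and every $|I|\ge1/N$. Adding the independent remaining terms of the series preserves this bound.

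**Case (b).** Choose $q'$ strictly between $\log\frac1{2\beta-1}$ and $q$. Take a finite $a/(8GL)$-net of $\Theta$. At a net point, consider the fraction of ordered pairs from $S$ whose values of $X_j$ differ by at least $a$. Its mean is at least $(1-1/N)q$, and changing one sample changes it by at most $2/N$.

By McDiarmid's inequality, all these fractions are at least $q'$ with probability $1-Ce^{-cN}$. On that event, at every $\theta\in\Theta$, a fraction at least $q'$ of the pairs differ by at least $a/2$. Lemma 4.7, applied to the empirical law, shows that $S$ is spread.

**Case (c).** With probability $1-C/N$, each of the sets in Assumption 4.4 has empirical frequency within $N^{-1/3}$ of $p$. Let $n=\lceil\log N/\log(1/\beta)\rceil$. For the first $n$ binary outcomes in the series, the likelihood ratio of $\mathcal D_S$ to $\mathcal D$ is at most $(1+CN^{-1/3})^n\le C$. The later terms contribute at most $G^2/N$.

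Under $\mathcal D$, the law of the series is an affine image of $\nu_{\beta,p}$, with slope at least $(1-\beta)a$ in absolute value. It therefore has a bounded density, and $S$ is spread. ∎

## Appendix B. Lower-Bound Analysis of HomeAdam

We build a loss whose parameters count the steps spent at home. A surplus of such steps lowers one squared gradient, which makes going home more likely. If the law of (1) is too concentrated near the threshold, this feedback amplifies a label imbalance of size $1/\sqrt N$.

### B.1 The Construction

It suffices to treat $B=1$. Replacing $f$ by $Bf(\cdot/B;z)$ and $\eta$ by $B\eta$ multiplies the iterates, $\mathrm{Gen}$ and $\mathrm{Stab}$ by $B$, and leaves $d$ unchanged.

Let $\mu$ be a finitely supported law on $[0,\infty)$ with at least two atoms, and let $\bar X$ be its largest atom. Let $\nu$ be the law of (1) with $X_k\sim\mu$. Fix $\rho\in(0,1/2]$, a compact interval $I_0\subset(0,\infty)$, a level $v_*\in I_0$ and a large integer $K$. Put $\pi_*=\nu((-\infty,v_*))$ and $s_0=\frac14\min I_0$.

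In this appendix, $c$, $C$ and $O(\cdot)$ may depend on $\mu,\rho,I_0$ and the hyperparameters. They do not depend on $v_*,K,N,T$. The symbol $o(\cdot)$ refers to $N\to\infty$ for a fixed problem, uniformly in $T\ge N\log N$.

A sample is $z=(X,\sigma,\ell)$ with independent entries. Here $X\sim\mu$, $\sigma$ is a uniform sign, and the label $\ell\in\{\pm1\}$ has mean $\ell_0=1-2\rho$.

The parameter is $\theta=(x,y_1,y_2,w_1,w_2)$, with $x\in\mathbb R$ and four blocks in $\mathbb R^{K^3}$. We start at $\theta_0=0$. For $l=1,2$, let
$$A_l=\sqrt\tau+l,\qquad r_l=\frac1{A_l^2+\varepsilon},\qquad\bar y_l=\frac{\langle\mathbf 1,y_l\rangle}{K^3A_l},\qquad\bar w_l=\frac{\langle\mathbf 1,w_l\rangle}{K^3A_l}.$$
Since $0<r_2<r_1<1$, there are unique linear functions $Q,H,P,P'$ of $\theta$ with
$$\bar y_l=r_lQ+(1-r_l)H,\qquad\bar w_l=r_lP+(1-r_l)P'\qquad(l=1,2).$$
We will see that $Q$ measures time, $H$ measures time at home, and $P$ sums the labels.

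Fix a smooth $\gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/5,\infty)$. Fix a smooth odd $\phi$ with $0\le\phi'\le1$, $|\phi|\le2s_0$ and $\phi(u)=u$ on $[-s_0,s_0]$. Define
$$u=H-\pi_*Q+K(P-\ell_0Q),\qquad b=v_*+\gamma(Q)\phi(u)\in[v_*/2,\,3v_*/2],$$
$$f(\theta;z)=-\sum_{l=1}^2A_l\langle\mathbf 1,y_l+\ell w_l\rangle+\sigma x\sqrt{\tau X/b(\theta)} .\tag{4}$$

Since $|\partial_xf|\le C$, we always have $|x_t|\le C$. Each partial derivative of $b$ is $O(K^{-2})$. Hence the partial derivatives of $f$ in the blocks $y_l$ and $w_l$ are
$$-A_l+O(|x|/K^2)\qquad\text{and}\qquad-A_l\ell+O(|x|/K^2).\tag{5}$$
So all iterates lie in a cube $\Theta$, which can be chosen independently of $\beta_2$. For large $K$, the squares of (5) are at least $\tau$ on $\Theta$, and only $x$ can be critical.

Finally, multiply (4) by a smooth compactly supported cutoff equal to one near $\Theta$, and add a constant. This gives a nonnegative loss satisfying Assumption 4.1. It changes neither the iterates nor $F-F_S$ on $\Theta$. For fixed $K$, the constants $d,G,L,R$ are uniform over $v_*\in I_0$.

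### B.2 Deterministic Dynamics

Write $(X_t,\sigma_t,\ell_t)=z_{i_t}$, $b_t=b(\theta_t)$, and so on. Put $\hat\ell_t=\sum_k\omega^{(1)}_{t,k}\ell_{t-k}$. Let $\bar\ell$ be the mean label in $S$, and let $\xi=\bar\ell-\ell_0$. The switch is
$$h_t=\mathbf 1\Big\{\sum_{k<t}\omega^{(2)}_{t,k}\frac{X_{t-k}}{b_{t-k-1}}<1\Big\}.\tag{6}$$
Let $h_t^\circ$ and $x_t^\circ$ be the switch and the $x$-iterate obtained when $b$ is replaced by the constant $v_*$. Define
$$Y_t=\eta\sum_{s\le t}(h_s-h_s^\circ),\qquad W_t=\eta\sum_{s\le t}|h_s-h_s^\circ|,$$
$$Z=\max_{t\le T}|x^\circ_t|+\max_{t\le T}\Big|\eta\sum_{s\le t}(h_s^\circ-\pi_*)\Big|+K\max_{t\le T}\Big|\eta\sum_{s\le t}(\hat\ell_s-\bar\ell)\Big|.$$

**Lemma B.1.** *Let $K\ge C$, and suppose that $K|\xi|>32Z$.*

- *If $\xi>0$, then $h_t\ge h_t^\circ$ for all $t$, and $u_t\ge Y_t/2+K\xi/8$ for $t\ge T/4$.*
- *If $\xi<0$, then $Y_T\le0$ and $u_T\le0$.*

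*In both cases, $\gamma(Q_t)=1$ for $t\ge T/2$.*

*Proof.* Let $x_t^*=\max_{s\le t}|x_s|$ and $u_t^*=\max_{s\le t}|u_s|$. By (5), a coordinate in the block $y_l$ or $w_l$ has second-order momentum $A_l^2+O(x_t^*/K^2)$. Summing the updates gives
$$\begin{aligned}\bar y_l(\theta_t)&=\eta\sum_{s\le t}\big(r_l+(1-r_l)h_s\big)+O(x_t^*/K^2),\\ \bar w_l(\theta_t)&=\eta\sum_{s\le t}\hat\ell_s\big(r_l+(1-r_l)h_s\big)+O(x_t^*/K^2).\end{aligned}\tag{7}$$
Thus $Q_t$, $H_t$ and $P_t$ equal $\eta t$, $\eta\sum_{s\le t}h_s$ and $\eta\sum_{s\le t}\hat\ell_s$, up to errors $O(x_t^*/K^2)$. For large $K$ we have $|Q_t-\eta t|\le1/20$. So $\gamma(Q_t)=0$ for $t\le T/4$, and $\gamma(Q_t)=1$ for $t\ge T/2$.

The step multiplier of $x$ can be written as $h+(1-h)/(\max\{\hat v,\tau\}+\varepsilon)$. It is bounded, and it is Lipschitz in $\hat v$ for fixed $h$. Since $|b_s-v_*|\le|u_s|$, we get $|x_t-x_t^\circ|\le C(W_t+u_t^*)$. Therefore
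$$|u_t-Y_t-K\xi\eta t|\le Z+\frac CK(Z+W_t+u_t^*).$$
For large $K$, taking maxima gives $u_t^*\le3(W_t+K|\xi|+Z)$. Substituting this back and enlarging $K$ yields
$$|u_t-Y_t-K\xi\eta t|\le2Z+\frac{W_t}2+\frac{K|\xi|}{16}\le\frac{W_t}2+\frac{K|\xi|}8 .\tag{8}$$

Let $\xi>0$, and assume inductively that $b_s\ge v_*$ for all $s<t$. By (6), $h_s\ge h_s^\circ$ for $s\le t$, so $W_t=Y_t$. If $t<T/4$, then $b_t=v_*$. Otherwise (8) gives $u_t\ge Y_t/2+K\xi/8>0$, and again $b_t\ge v_*$. This closes the induction.

For $\xi<0$, the same induction with reversed inequalities gives $b_t\le v_*$ and $W_t=-Y_t$ for all $t$, and $u_T<0$. ∎

### B.3 Fluctuations

The sample space is finite. Let $\Delta=\max_z|\mathcal D_S(z)/\mathcal D(z)-1|$, where the maximum is over the support of $\mathcal D$. Then $\mathbb E\Delta^2\le C/N$. Call $S$ *typical* if $\Delta\le N^{-1/3}$. By Hoeffding's inequality, this fails with probability at most $Ce^{-cN^{1/3}}$.

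We first record a weak anti-concentration bound. Let $\bar p<1$ be a fixed number larger than every mass of $\mu$. There is a $\varrho<1$ such that, for independent variables $X'_l$ on the support of $\mu$ with all masses at most $\bar p$,
$$\mathbb P\Big((1-\beta)\sum_{l<k}\beta^lX'_l\in I\Big)\le C\varrho^k(1+\beta^{-k}|I|).\tag{9}$$

To prove this, let $g$ be the smallest gap between atoms, and choose $m_0$ with $\bar X\beta^{m_0}/(1-\beta^{m_0})\le g/2$. Condition on the terms whose position is not a multiple of $m_0$. Distinct assignments of the other $\lceil k/m_0\rceil$ terms give sums at least $(1-\beta)g\beta^k/2$ apart. Each assignment has probability at most $\bar p^{k/m_0}$. This gives (9) with $\varrho=\bar p^{1/m_0}$.

Adding independent terms preserves (9). In particular, the bound holds for $\nu$, so $\nu$ has no atoms.

**Lemma B.2.** *For large $N$ and typical $S$, we have $\mathbb E[Z\mid S]\le C(\Delta+K/\sqrt T)$.*

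*Proof.* We bound the three terms of $Z$.

For the first, condition also on the whole sequence $(X_t)$. This fixes the step multipliers of $x^\circ$. The signs $\sigma_t$ are then independent with means $O(\Delta)$. Split $x^\circ_t$ according to the momentum lag $k$. Each part is a partial sum of these signs with coefficients $O(\eta\beta_1^k)$. Doob's inequality and summation over $k$ bound the expected maximum by $C(\Delta+T^{-1/2})$.

The same argument, applied to the centered variables $\ell_t-\bar\ell$ without the extra conditioning, bounds the third term by $CKT^{-1/2}$.

For the second term, fix the samples drawn before time $t-k$. The value of $X_{t-k}$ can affect $h_t^\circ$ only if the weighted sum of the $k$ later values lies in a fixed interval of length $O(\beta^k)$. By (9), this has probability at most $C\varrho^k$. We use this twice.

First, replace the empirical law by $\mu$ one lag at a time. The mean of $h_t^\circ$ changes by at most $C\Delta\sum_k\varrho^k$. Under $\mu$, the sum $\sum_k\omega^{(2)}_{t,k}X_{t-k}$ can be coupled with (1) to within $C\beta^t$. Hence
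$$\big|\mathbb E[h_t^\circ\mid S]-\pi_*\big|\le C(\Delta+\varrho^t).$$

Second, let $\mathcal F_t$ be generated by $S,i_1,\dots,i_t$. Then
$$h_t^\circ-\mathbb E[h_t^\circ\mid S]=\sum_{k<t}\big(\mathbb E[h_t^\circ\mid\mathcal F_{t-k}]-\mathbb E[h_t^\circ\mid\mathcal F_{t-k-1}]\big).$$
For fixed $k$, the summands are martingale differences in $t$, bounded by $C\varrho^k$. Doob's inequality and summation over $k$ contribute $CT^{-1/2}$. ∎

### B.4 Amplification

Put $\delta_j=2^j/\sqrt N$ and $\nu_j=\nu([v_*,v_*+\delta_j/2])$.

**Lemma B.3.** *Let $K\ge C$. Suppose that, for all large $N$, an integer $M=M(N)\ge1$ satisfies*
$$\delta_M\le s_0,\qquad\sum_{j=0}^{M-1}\frac{\delta_j}{\nu_j}\le\frac1{50}.\tag{10}$$
*Then there is an event $\Omega$ on which*
$$\xi>0\ \Rightarrow\ \min\{Y_T,u_T\}\ge\delta_M,\qquad\xi<0\ \Rightarrow\ \max\{Y_T,u_T\}\le0,$$
*and which satisfies*
$$\mathbb E\big[|\xi|\mathbf 1_{\Omega^c}\big]\le\frac{CK^{-1/4}+o(1)}{\sqrt N}.\tag{11}$$
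*The constants $C$ do not depend on $M$.*

*Proof.* Let $\Omega_1=\{K|\xi|\ge32Z+8\delta_0\}$. By Lemma B.2, Markov's inequality and the central limit theorem,
$$\mathbb P(\Omega_1^c)\le\mathbb P\big(Z>\sqrt{K/N}\big)+\mathbb P\big(|\xi|<40/\sqrt{KN}\big)\le CK^{-1/2}+o(1).$$

**Counting favorable times.** Choose an integer $n=O(\log N)$ with $\max(\beta,\varrho)^n\le1/N$, and put
$$V_t=(1-\beta)\sum_{k<n}\beta^kX_{t-k}.$$
Call $t$ *$j$-favorable* if $V_t\in[v_*,v_*+\delta_j/2]$.

Truncating (1) after $n$ terms lowers it by at most $\bar X\beta^n$. So under $\mu$, a time is $j$-favorable with probability at least $\nu_j-C/N$, by (9). Passing to a typical sample loses at most a factor $(1-N^{-1/3})^n=1-o(1)$. Since (10) gives $\nu_j\ge50/\sqrt N$, the resulting probability is at least $\nu_j/2$ for large $N$.

Define
$$t_0=\lceil T/2\rceil,\qquad t_{j+1}=t_j+n+\lceil16\delta_jT/\nu_j\rceil .$$
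By (10), $M=O(\log N)$ and $t_M\le0.82\,T+O(\log^2N)\le T$.

Given a typical $S$, the number of $j$-favorable times in $(t_j+n,t_{j+1}]$ has mean at least $8\delta_jT$. Its variance is at most $2n$ times its mean, because indicators at distance at least $n$ are independent. By Chebyshev's inequality, it is below $4\delta_jT$ with probability at most $n/(\delta_jT)$.

Let $\Omega_2$ be the event that this number is at least $4\delta_jT$ for every $j<M$. Summing over $j$ gives $\mathbb P(\Omega_2^c)=o(1)$. Put $\Omega=\Omega_1\cap\Omega_2$. Then (11) follows from the Cauchy–Schwarz inequality and $\mathbb E\xi^2\le1/N$.

**Doubling.** On $\Omega$, the case $\xi<0$ is covered by Lemma B.1. Let $\xi>0$. By that lemma, $Y_t$ is nondecreasing and
$$b_t\ge v_*+\min\{s_0,\ Y_t/2+\delta_0\}\qquad(t\ge t_0).\tag{12}$$
We show by induction that $b_t\ge v_*+\delta_j$ for all $t\ge t_j$. For $j=0$ this follows from (12).

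Assume it for some $j<M$, and let $t\in(t_j+n,t_{j+1}]$ be $j$-favorable. Then $\sum_k\omega^{(2)}_{t,k}X_{t-k}\ge V_t\ge v_*$, so $h_t^\circ=0$. For large $N$, the sum in (6) is at most
$$\frac{v_*+\delta_j/2}{v_*+\delta_j}+\frac CN<1,$$
so $h_t=1$. Hence $Y_{t_{j+1}}\ge4\delta_j=2\delta_{j+1}$, and (12) completes the induction step.

We conclude that $Y_T\ge2\delta_M$ and $u_T\ge Y_T/2\ge\delta_M$. ∎

Below we also use $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge c/\sqrt N$, which holds for large $N$ by the central limit theorem.

### B.5 Proof of Theorem 5.1

**Step 1: a point of high concentration.** We find $v_*>0$ and $\alpha<1$ with
$$\nu([v_*,v_*+\delta])\ge c\delta^\alpha\qquad(0<\delta\le1).\tag{13}$$

In case (a), take $v_*=(1-\beta)\bar X$. If $X_0=\bar X$ and the next $k$ values are zero, then $V\in[v_*,v_*+\bar X\beta^{k+1}]$. This event has probability $\mu(\{\bar X\})\mu(\{0\})^k$. So (13) holds with $\alpha=\log\mu(\{0\})/\log\beta<1$.

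In case (b), we use the arguments of Erdős (1939) and Garsia (1962). Let $\vartheta=1/\beta$ and $V^{(k)}=(1-\beta)\sum_{l<k}\beta^lX_l$. We claim that some $V^{(k)}$ has an atom of mass greater than $\beta^k$.

Consider a nonzero number $\sum_{l<k}a_l\vartheta^l$ with integers $|a_l|\le m$. Its other conjugates are bounded independently of $k$, and its norm is a nonzero integer. So its modulus is at least $c$. Distinct values of $V^{(k)}$ are therefore at least $c\beta^k$ apart. Since $|V-V^{(k)}|\le m\beta^k$, failure of the claim would imply $\nu(I)\le C|I|$ for all intervals. The Fourier transform of $\nu$ would then vanish at infinity.

However, with $\chi(s)=\mathbb Ee^{2\pi\mathrm isX}$, we have for every $k\ge0$
$$\big|\mathbb E\,e^{2\pi\mathrm i\vartheta^kV/(1-\beta)}\big|\ge\prod_{l\in\mathbb Z}|\chi(\vartheta^l)|>0 .$$
The product converges because the distance from $\vartheta^l$ to $\mathbb Z$ decays geometrically as $l\to\pm\infty$. No factor vanishes, because the zeros of $\chi$ are non-integer rationals and $\vartheta^l$ is irrational for $l\ne0$. This proves the claim.

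So let $\mathbb P(V^{(k)}=s)=p_0>\beta^k$, and put $v_*=s/(1-\beta^k)\in[1,m]$. The largest value of $V^{(k)}$ has mass $m^{-k}<\beta^k$. Hence $v_*<m$, and $\nu([v_*,\infty))>0$.

If each of the first $l$ blocks of $k$ terms produces the value $s$, then $V-v_*=\beta^{kl}(V'-v_*)$, where $V'\sim\nu$ is independent of those blocks. Therefore
$$\nu([v_*,v_*+m\beta^{kl}])\ge p_0^l\,\nu([v_*,\infty)).$$
This gives (13) with $\alpha=\log p_0/\log\beta^k<1$.

**Step 2: the parameters.** Take $I_0=\{v_*\}$. Choose $\delta_*\le\min\{1,s_0/2\}$, and let $M$ be the least integer with $\delta_M\ge\delta_*$. By (13), the sum in (10) is at most a constant times $\delta_*^{1-\alpha}$. So (10) holds for large $N$ if $\delta_*$ is small enough.

This choice of $\delta_*$ depends only on $\nu$ and $v_*$. Now fix $\rho=(1-r_1)\delta_*/8$. The integer $K$ will be chosen last.

**Step 3: the gap.** The sample mean of $\sigma\sqrt X$ has expected absolute value $O(N^{-1/2})$. By (4),
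$$\mathrm{Gen}\ge K^3\sum_{l=1}^2A_l^2\,\mathbb E[\xi\bar w_l(\theta_T)]-\frac C{\sqrt N}.\tag{14}$$
By (7),
$$\big|\bar w_l(\theta_T)-r_l-(1-r_l)(\pi_*+Y_T)\big|\le\eta\sum_t(1-\hat\ell_t)+\Big|\eta\sum_t(h_t^\circ-\pi_*)\Big|+\frac C{K^2}.$$
The first term on the right has conditional mean $2\rho-\xi$ given $S$. The second is at most one, and by Lemma B.2 its product with $|\xi|$ has expectation $o(N^{-1/2})$. Since $\mathbb E\xi=0$,
$$\mathbb E[\xi\bar w_l(\theta_T)]\ge(1-r_l)\,\mathbb E[\xi Y_T]-(4\rho+CK^{-2})\,\mathbb E\xi_+-o(N^{-1/2}).$$
By Lemma B.3 and $|Y_T|\le1$,
$$\mathbb E[\xi Y_T]\ge\delta_*\mathbb E\xi_+-2\,\mathbb E[|\xi|\mathbf 1_{\Omega^c}].$$

Our choice of $\rho$ gives $4\rho\le(1-r_l)\delta_*/2$. Using (11), we obtain $\mathbb E[\xi\bar w_l(\theta_T)]\ge c/\sqrt N$ for every sufficiently large $K$ and then all large $N$. The constant $c$ does not depend on $K$. Choosing $K$ so large that the first term of (14) dominates proves the theorem. ∎

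### B.6 Proofs of Corollaries 5.3 and 5.5

The problem of Theorem 5.1 is $q$-diverse with $q=\mathbb P(X\ne X')$, where $X,X'\sim\mu$ are independent.

The upper bound in Corollary 5.3 is Theorem 4.8(b). For the lower bound, let $q<1-\beta^2$, and choose $p_0\in(\beta,1)$ with $1-p_0^2>q$. Let $\mu$ put mass $p_0$ at zero and spread the rest uniformly over $[m]$. For large $m$,
$$\mathbb P(X\ne X')=1-p_0^2-\frac{(1-p_0)^2}m\ge q,$$
and Theorem 5.1(a) applies.

For Corollary 5.5, the number $\vartheta$ is Pisot, so we may apply Theorem 5.1(b) with $m=4$. The resulting problem is $3/4$-diverse on a cube that contains the iterates for every $\beta_2$. If $\beta_2>0.74$, then $\log\frac1{2\beta_2-1}<\log\frac1{0.48}<\frac34$. So Theorem 4.8(b) applies to the same problem at every good $\beta_2>0.74$. ∎

### B.7 Proof of Theorem 5.6

Statement 1 implies statement 2 by Theorem 4.8(c).

Conversely, suppose that $\nu_{\beta,p}$ has no bounded density. Let $\mu$ be the law of $1+\mathrm{Bernoulli}(p)$, and take $I_0=[1,2]$ and $\rho=1/2$. Then $\nu$ is an affine image of $\nu_{\beta,p}$ supported in $I_0$. For every $v_*\in I_0$, the problem (4) is $p$-binary with $a=\tau/3$.

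Fix $K$ so large that the right side of (11) is eventually at most $\frac12\mathbb E\xi_+$. This choice does not depend on $v_*$ or $M$. All the problems below thus share the constants $d,G,L,R,a$.

Let $M\ge1$ be any fixed integer. Since $\nu$ has no bounded density, some interval $[s,s']\subset I_0$ has $\nu([s,s'])>100M(s'-s)$. Let $v_*$ minimize the continuous function
$$v\mapsto\nu([s,v])-100M(v-s)$$
on $[s,s']$. This function is zero at $s$ and positive at $s'$, so $v_*<s'$. Minimality gives $\nu([v_*,v_*+\delta])\ge100M\delta$ for all small $\delta$. Hence (10) holds for large $N$.

Define $\psi(\theta)=\min\{u(\theta)_+,\delta_M\}$. This function is $C_K$-Lipschitz, with $C_K$ independent of $M$, $v_*$ and $N$. On the event $\Omega$ of Lemma B.3, we have $\xi\psi(\theta_T)=\delta_M\xi_+$. Therefore, for large $N$,
$$\mathbb E[\xi\psi(\theta_T)]\ge\delta_M\big(\mathbb E\xi_+-\mathbb E[|\xi|\mathbf 1_{\Omega^c}]\big)\ge\frac{c\,2^M}N .$$

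On the other hand, the label $\ell(z_i)$ has mean zero and is independent of $\theta_T^{(i)}$. By symmetry in $i$,
$$\mathbb E[\xi\psi(\theta_T)]=\mathbb E\big[\ell(z_i)\big(\psi(\theta_T)-\psi(\theta_T^{(i)})\big)\big]\le C_K\,\mathrm{Stab}.$$
So $N\cdot\mathrm{Stab}\ge c\,2^M/C_K$ for all large $N$. Since $M$ is arbitrary, statement 2 fails. ∎
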